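# A Convex Replacement for the Rank Test in Set Membership Identification of Switched Linear Systems, with No Loss in the Noise Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-output switched ARX models with $s$ subsystems and an equation error bounded by $\epsilon>0$. Ozay, Lagoa and Sznaier reduced the search for a noise sequence that makes the degree $s$ Veronese data matrix rank deficient to a rank minimization over moments, which they treated heuristically. We show that, for arbitrary regressors, this search is NP-hard already for $s=2$, and that it can be replaced by a convex one if the degree of the answer is allowed to grow. We give a single semidefinite program, with no rank condition, that is feasible whenever their matrix can be given a null vector monic in the output, hence whenever a consistent model exists. Every feasible point, whatever its rank, yields a noise sequence within the same bound $\epsilon$ and a monic null vector in degree $s(2s-1)^2$. It also yields at most $2s-1$ predictions, in general nonlinear in the regressor, that explain every sample within $\epsilon$. No excitation, separation or distributional assumption is needed. The number $2s-1$ is optimal among all finite-order moment relaxations that constrain the samples one at a time.

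*Key words:* Switched systems, set membership identification, semidefinite programming, matrix moments.

## 1 Introduction and Motivation

Fitting $s$ linear subsystems to data with hidden switching is NP-hard for general regressors [2]. The algebraic method of Vidal et al. [3] avoids the combinatorics in the noise-free case by computing a null vector of a Veronese matrix. Ozay, Lagoa and Sznaier [1] extended it to bounded noise. Their main result, Theorem 2 of [1], states that some admissible noise makes this matrix rank deficient if and only if some admissible moment sequence does so for a matrix affine in the moments. The remaining rank minimization is handled with a variant of the log-det heuristic [4]. If the heuristic stops at a matrix of full rank, one obtains neither a model nor a proof that none exists.

Later work has obtained guarantees in other ways. The exact algorithm of Lauer [2] is exponential in the regressor dimension. So is that of Berger et al. [5], which also needs a gap between the error level that it rules out and the one that it attains. Convergent sequences of convex relaxations are known [6], but we know of no guarantee for them at a fixed order on arbitrary data. Provable convex and moment methods for mixtures of regressions [7–10] assume random regressors. Ghosh et al. [11] proposed judging a mixture by a short list of predictions, a criterion that we adopt. Their initialization-free algorithm is again exponential in the dimension.

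In this paper we remove the rank minimization while keeping the noise bound exactly. We replace the null vector by a Gram matrix, and the scalar moments of [1] by matrix moments. The rank-one solutions of the resulting semidefinite program are exactly the monic null vectors of [1]. Our main result is that all its other solutions can be used as well. Writing $(\mathrm R_k)$ for the existence of an admissible noise and a monic null vector in degree $k$, we prove

$$
\text{a consistent model exists}\ \Rightarrow\ (\mathrm R_s)\ \Rightarrow\ \text{the program is feasible}\ \Rightarrow\ (\mathrm R_{s(2s-1)^2}),
$$

with the same $\epsilon$ throughout. Each solution also gives $2s-1$ predictions with error at most $\epsilon$, or $s$ predictions with error at most $2\epsilon$. The key fact is that a sum of squares of polynomials, each vanishing somewhere in an interval, either vanishes there itself or has a spectral factor whose phase turns there by at least a right angle.

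The predictions need not come from linear subsystems, and feasibility does not prove consistency. Some concession of this kind is forced by the hardness of consistency [2] and of the test of [1] (Theorem 2 below).

Section 2 contains two lemmas on univariate polynomials. Section 3 presents the program and the main theorem. Section 4 gives the lower bounds, Section 5 an example, and Section 6 the conclusions.

## 2 Preliminaries

### 2.1 Notation

For $x\in\mathbb R^n$ and $y\in\mathbb R$, the Veronese vector $\nu_k(x,y)$ lists the monomials of degree $k$ in $(x,y)$, starting with $y^k$. A vector $c$, or the form $p_c=c^T\nu_k$, is *monic* if $c_1=1$. We put $L=\binom{n+s}{s}$, the length of $\nu_s$. A univariate polynomial $a(\eta)=\sum_{k=0}^s a_k\eta^k$ is identified with its coefficient vector. Throughout, $\epsilon>0$.

### 2.2 The Matrix Problem of Moments

Let $\mathcal K$ be the set of finite sums $\sum_k a^{(k)}a^{(k)T}$, where each $a^{(k)}$ is a real polynomial of degree at most $s$ with a root in $[-\epsilon,\epsilon]$. This convex cone is closed, since it is generated by a compact set of matrices of trace one.

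Let $J_0=\begin{bmatrix}I_s\\0\end{bmatrix}$ and $J_1=\begin{bmatrix}0\\I_s\end{bmatrix}$ have size $(s+1)\times s$. Then $(\eta-\zeta)b(\eta)$ has coefficient vector $(J_1-\zeta J_0)b$. The next lemma is a case of the truncated matrix moment problem [12], and is related to the generalized KYP lemma [13].

**Lemma 1.** *$Z\in\mathcal K$ if and only if there are symmetric $s\times s$ matrices $M_0,\dots,M_3$ such that, with*

$$
H_0=\begin{bmatrix}M_0&M_1\\M_1&M_2\end{bmatrix},\qquad H_1=\begin{bmatrix}M_1&M_2\\M_2&M_3\end{bmatrix},
$$

*we have*

$$
-\epsilon H_0\preceq H_1\preceq \epsilon H_0,\qquad Z=[J_1,\,-J_0]\,H_0\,[J_1,\,-J_0]^T. \tag{1}
$$

*Proof:* If $a^{(k)}=(J_1-\zeta_kJ_0)b_k$ with $|\zeta_k|\le\epsilon$, take $M_l=\sum_k\zeta_k^l\,b_kb_k^T$.

Conversely, (1) implies $H_0\succeq0$ and $\ker H_0\subseteq\ker H_1$. Simultaneous diagonalization gives $H_0=\sum_k v_kv_k^T$ and $H_1=\sum_k\zeta_kv_kv_k^T$, with linearly independent $v_k=(b_k;b_k')$ and $|\zeta_k|\le\epsilon$. The last $s$ columns of $H_0$ equal the first $s$ columns of $H_1$, so $\sum_kv_k(b_k'-\zeta_kb_k)^T=0$. Hence $b_k'=\zeta_kb_k$, and (1) expresses $Z$ in the required form. □

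### 2.3 The Phase of a Sum of Squares

A monic polynomial $q\ge0$ of degree $2s$ factors uniquely on the real line as

$$
q=g^2|h|^2, \tag{2}
$$

where $g$ is monic with real roots, and $h$ is monic with roots $\lambda_1,\dots,\lambda_m$ in the open upper half-plane. Thus $\deg g=s-m$. The *phase* $\Phi(y)=\sum_j\arg(y-\lambda_j)$, with each argument in $(-\pi,0)$, satisfies $\Phi'(y)=\sum_j \operatorname{Im}\lambda_j/|y-\lambda_j|^2$.

**Lemma 2.** *Suppose $q=\sum_k p_k^2$, where each real polynomial $p_k$ has a root in $[a,b]$, $a<b$. If $g$ has no root in $[a,b]$, then $m\ge1$ and*

$$\Phi(b)-\Phi(a)\ge\pi/2 .$$

*Proof:* Since $|p_k|\le|g||h|$ on $\mathbb R$, the polynomial $g$ divides $p_k$. The quotients $f_k=p_k/g$ still have roots in $[a,b]$, and $\sum_kf_k^2=|h|^2$. If $m=0$, they would all be constant, hence zero, which is impossible.

We first recall a classical Bernstein-type inequality (see [14, Ch. 7]), with its proof. If $f$ is a real polynomial with $|f|\le|h|$ on $\mathbb R$, then $F=f/|h|$ satisfies

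$$|F'|\le\Phi'. \tag{3}$$

By the maximum principle, $|f/h|\le1$ in the closed lower half-plane and at infinity. So for $|w|>1$, the polynomial $wh-f$ has degree $m$ and all its roots lie in the open upper half-plane. Its logarithmic derivative therefore has positive imaginary part on $\mathbb R$. Fix a real $y$, write $h'/h=\alpha+i\Phi'$, and choose $w$ so that $wh(y)=i\rho|h(y)|$, with $\rho$ real and $|\rho|>1$. At $y$,

$$
0<\operatorname{Im}\frac{wh'-f'}{wh-f}=\operatorname{Im}\Big(\alpha+\frac{\rho\Phi'+F'}{F-i\rho}\Big)=\frac{\rho(\rho\Phi'+F')}{F^2+\rho^2}.
$$

Letting $\rho\to\pm1$ gives (3).

Now put $F_k=f_k/|h|$, so that $\sum_kF_k^2=1$. Applying (3) to $f=\sum_k\beta_kf_k$ for every unit vector $\beta$ gives $\sum_kF_k'^2\le\Phi'^2$. Use $\Phi$ as the variable on $[a,b]$. It ranges over an interval of length $\ell=\Phi(b)-\Phi(a)>0$, on which each $F_k$ has a zero.

Wirtinger's inequality states that a $C^1$ function vanishing at one end of an interval of length at most $\ell$ satisfies $\int F^2\le(2\ell/\pi)^2\int \dot F^2$. Apply it on both sides of the zero of $F_k$, and sum over $k$:

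$$
\ell=\sum_k\int F_k^2\,d\Phi\le\Big(\frac{2\ell}{\pi}\Big)^2\sum_k\int\Big(\frac{dF_k}{d\Phi}\Big)^2d\Phi\le\Big(\frac{2\ell}{\pi}\Big)^2\ell .
$$

Hence $\ell\ge\pi/2$. □

## 3 Set Membership Identification of Switched ARX Models

Consider the model

$$
y_t=\theta_{\sigma_t}^Tx_t+\eta_t,\qquad |\eta_t|\le\epsilon,\quad \sigma_t\in\{1,\dots,s\},\quad t=1,\dots,N. \tag{4}
$$

In an ARX model, $x_t\in\mathbb R^n$ collects past inputs and outputs. We do not use this structure, so the regressors may be arbitrary. A noise sequence is *admissible* if $\|\eta\|_\infty\le\epsilon$. The consistency set $\mathcal T$ consists of the tuples $(\theta_1,\dots,\theta_s)$ for which (4) holds with some switching sequence and admissible noise.

### 3.1 Algebraic formulation

Let $V_k(\eta)$ be the matrix with rows $\nu_k(x_t,y_t-\eta_t)^T$.

**Problem $(\mathrm R_k)$.** *Find an admissible $\eta$ and a monic $c$ with $V_k(\eta)c=0$. Equivalently, find a monic form $p$ of degree $k$ such that each $p(x_t,\cdot)$ has a root in $[y_t-\epsilon,y_t+\epsilon]$.*

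Every element of $\mathcal T$ gives the solution $\prod_i(y-\theta_i^Tx)$ of $(\mathrm R_s)$, so only monic null vectors matter for identification. Theorem 2 of [1] replaces the powers $\eta_t^k$ in $V_s(\eta)$ by moments of probability measures on $[-\epsilon,\epsilon]$, and shows that this creates no new null vectors.

### 3.2 A convex program without rank conditions

Define the $(s+1)\times L$ matrix $T(x,y)$ by

$$p_c(x,y+\eta)=\sum_{k=0}^s\big(T(x,y)c\big)_k\,\eta^k .$$

Our program is

$$
\text{find } X\succeq0\ \text{ with }\ X_{11}=1\ \text{ and }\ T(x_t,y_t)\,X\,T(x_t,y_t)^T\in\mathcal K\quad\text{for all } t. \tag{5}
$$

By Lemma 1, this is a semidefinite program with one block of size $L$ and $2N$ blocks of size $2s$. Note that $L$ is the number of columns of the matrix used in [1].

To a solution $X$ we attach the following objects.

* The form $q(x,y)=\nu_s(x,y)^TX\nu_s(x,y)$. It is monic, nonnegative and of degree $2s$. For fixed $x$, let $g,h,m,\Phi$ be given by (2) for $q(x,\cdot)$.
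* The closed set $Y_X(x)=\{y:\ T(x,y)XT(x,y)^T\in\mathcal K\}$ of outputs accepted at $x$. By (5), $y_t\in Y_X(x_t)$ for all $t$.
* The list of predictions $\Lambda_X(x)$. It consists of the roots of $g$ and, if $m\ge1$, the real zeros of $\operatorname{Im}\big(h(y)^2\big)$.

If $X=cc^T$ comes from a model in $\mathcal T$, then $\Lambda_X(x)=\{\theta_1^Tx,\dots,\theta_s^Tx\}$.

**Theorem 1.** *Let the data be arbitrary.*

*(a) For monic $c$, the matrix $cc^T$ is feasible for (5) if and only if $V_s(\eta)c=0$ for some admissible $\eta$. In particular, if (5) is infeasible, then $\mathcal T=\emptyset$.*

*Moreover, every feasible $X$, of any rank, has the following properties.*

*(b) Let $\mu_1,\dots,\mu_{2s}$ be the complex roots of $q(x,\cdot)$, and let $\psi(u,v)=\frac1{2s}\sum_{l=0}^{2s-1}u^lv^{2s-1-l}$. Then*

$$
G(x,y)=\prod_{j<k}\psi(y-\mu_j,\;y-\mu_k) \tag{6}
$$

*is a real monic form of degree $D=s(2s-1)^2$ that solves $(\mathrm R_D)$, with the same bound $\epsilon$.*

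*(c) For every $x$, the list $\Lambda_X(x)$ has at most $2s-1$ elements, and every point of $Y_X(x)$ is within $\epsilon$ of one of them.*

*(d) For every $x$, the set $Y_X(x)$ is covered by $s$ intervals of radius $2\epsilon$.*

*Proof:* (a) Put $a=T(x_t,y_t)c$, which is nonzero. If $aa^T=\sum_ka^{(k)}a^{(k)T}$, then each $a^{(k)}$ is a multiple of $a$, and at least one is nonzero. So $aa^T\in\mathcal K$ exactly when $a$ has a root in $[-\epsilon,\epsilon]$.

For the other parts, let $y\in Y_X(x)$ and $I_y=[y-\epsilon,y+\epsilon]$. By the definition of $\mathcal K$, we have $q(x,y+\eta)=\sum_ka^{(k)}(\eta)^2$, where each $a^{(k)}$ has a root in $[-\epsilon,\epsilon]$. Lemma 2 gives

$$
g\text{ has a root in } I_y,\quad\text{or}\quad m\ge1\ \text{ and }\ \Phi(y+\epsilon)-\Phi(y-\epsilon)\ge\pi/2. \tag{7}
$$

(b) The polynomial $\psi$ is symmetric, has degree $2s-1$ and satisfies $\psi(1,1)=1$. So (6) is symmetric in the $\mu_j$, has rational coefficients, is monic in $y$, and is homogeneous in $(y,\mu)$ of degree $(2s-1)\binom{2s}2=D$. Up to sign, the $l$-th elementary symmetric function of the $\mu_j$ is a coefficient of $q(x,\cdot)$, and thus a real form of degree $l$ in $x$. Hence $G$ is a real monic form of degree $D$ in $(x,y)$.

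Apply (7) at $(x_t,y_t)$. If $g$ has a root $\lambda\in I_{y_t}$, then $\lambda$ occurs at least twice among the $\mu_j$, so $G(x_t,\lambda)=0$.

Otherwise, since $m\le s$, some root $\lambda$ of $h$ is such that $\arg(z-\lambda)$ increases by at least $\pi/(2s)$ as $z$ runs over $I_{y_t}$. At some $z\in I_{y_t}$ this argument is a multiple of $\pi/(2s)$, and there $(z-\lambda)^{2s}=(z-\bar\lambda)^{2s}$. Since $2s(u-v)\psi(u,v)=u^{2s}-v^{2s}$ and $\lambda\ne\bar\lambda$, the factor of (6) belonging to the pair $\lambda,\bar\lambda$ vanishes at $z$.

(c) If $m=0$, the list has at most $s$ elements. If $m\ge1$, then $\operatorname{Im}(h^2)$ has degree $2m-1$, with leading coefficient $-2\sum_j\operatorname{Im}\lambda_j\neq0$. The list then has at most $(s-m)+(2m-1)\le2s-1$ elements.

In the first case of (7), $I_y$ contains a root of $g$. In the second, it contains a point where $\Phi$ is a multiple of $\pi/2$, and $h^2$ is real at that point.

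(d) We claim that $Y_X(x)$ does not contain $s+1$ points with consecutive gaps of at least $4\epsilon$. Suppose it does. Their intervals $I_y$ are disjoint and $\deg g=s-m$, so at least $m+1$ of these intervals contain no root of $g$. Call their centers $z_0<\dots<z_m$. By (7), there are intervals $[a_j,b_j]\subseteq I_{z_j}$ on which $\Phi$ increases by exactly $\pi/2$. Thus

$$\operatorname{Re}\big(h(b_j)\overline{h(a_j)}\big)=0 .$$

Put $W(y)=\prod_k(y-a_k)$ and $u_k=h(a_k)/W'(a_k)\ne0$. Since $\deg h<\deg W$, partial fractions give $h(b_j)/W(b_j)=(Cu)_j$, where $C_{jk}=1/(b_j-a_k)$. Therefore $\operatorname{Re}\big(\bar u_j(Cu)_j\big)=0$ for each $j$, and summing gives

$$u^*(C+C^T)u=0 .$$

The diagonal entries of $C+C^T$ are at least $1/\epsilon$. For $l=j-k>0$ and $\Delta=z_j-z_k\ge4l\epsilon$,

$$
|(C+C^T)_{jk}|=\frac1{a_j-b_k}-\frac1{b_j-a_k}\le\frac1{\Delta-2\epsilon}-\frac1{\Delta+2\epsilon}\le\frac1{\epsilon(4l^2-1)} .
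$$

Because $2\sum_{l\ge1}(4l^2-1)^{-1}=1$ and each row is finite, $C+C^T$ is strictly diagonally dominant. It is therefore positive definite, a contradiction.

The claim shows that $Y_X(x)$ is bounded. If it is nonempty, let $w_1=\min Y_X(x)$, and let $w_{k+1}$ be its least element that is at least $w_k+4\epsilon$. This process produces at most $s$ points, and the intervals $[w_k,w_k+4\epsilon]$ cover the set. □

**Remark 1.** Once $X$ is known, only univariate root finding remains. The form $G$ need not be expanded to obtain the noise sequence. The proof of (d) applies to the set of all $y$ satisfying (7), whose boundary points are zeros of $g(y\pm\epsilon)$ or of $\operatorname{Re}\big(h(y+\epsilon)\overline{h(y-\epsilon)}\big)$. As in [1], we treat semidefinite programs and root finding as exact operations, and make no claim about bit complexity.

**Remark 2.** The formulas for $G$ and $\Lambda_X$ do not involve $\epsilon$. Parts (a)–(c) therefore remain valid when each sample has its own noise bound.

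### 3.3 Prediction and Convergence

Rank deficiency of $V_D$ is automatic on short records, and any finite record can be fitted by memorizing it. The solution of (5) carries more information, because it is determined by a number of samples independent of $N$. The following is the standard support constraint argument [15], combined with the sampling lemma [16].

**Proposition 1.** *Suppose (5) is feasible. Choose $K<N$ samples uniformly without replacement, and let $X$ be the solution of least Frobenius norm for those samples. The expected fraction of the remaining samples with $y_t\notin Y_X(x_t)$ is at most $L(L+1)/(2(K+1))$.*

*Proof:* Put $d_0=L(L+1)/2$. Fix $K+1$ samples, with unique least-norm solution $X^*$. The symmetric matrices with $X_{11}=1$ form an affine space of dimension $d_0-1$. In it, the $K+1$ sample constraints and the convex set $B=\{X\succeq0:\|X\|_F<\|X^*\|_F\}$ have empty intersection.

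By Helly's theorem, at most $d_0$ of these sets already have empty intersection, and $B$ must be one of them. So fewer than $d_0$ samples force the optimal norm. Deleting any other sample leaves the solution equal to $X^*$, which accepts that sample. Now choose the $K+1$ samples, and the one deleted, uniformly at random. □

Under the null space condition used for convergence in [1, Section 3.3], the program also recovers the linear subsystems as $\epsilon\to0$. Suppose (4) holds. Let $y_t^o=\theta_{\sigma_t}^Tx_t$, and let $c^o$ be the coefficient vector of $\prod_i(y-\theta_i^Tx)$. Let $W_k$ collect row $k$ of each $T(x_t,y_t^o)$, so that $W_0$ is the noise-free data matrix. Put

$$
\gamma=\min\{\|W_0d\|_2:\ d_1=0,\ \|d\|_2=1\},\qquad \beta^2=\sum_{k=1}^s(8\epsilon^2)^k\|W_k\|_2^2 .
$$

Then $\gamma>0$ exactly when $c^o$ spans the null space of $W_0$.

**Proposition 2.** *If $\beta<\gamma$, the first column $\hat c$ of every feasible $X$ satisfies $\|\hat c-c^o\|_2\le\beta\|c^o\|_2/(\gamma-\beta)$.*

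*Proof:* Each $T(x_t,y_t^o)XT(x_t,y_t^o)^T$ is a sum of terms $aa^T$, where $a$ has a root in $[-2\epsilon,2\epsilon]$. Such an $a$ satisfies $|a_0|\le\sum_{k\ge1}(2\epsilon)^k|a_k|$. Cauchy–Schwarz with weights $2^{-k}$ gives $a_0^2\le\sum_{k\ge1}(8\epsilon^2)^ka_k^2$. Summing, $\operatorname{tr}(W_0XW_0^T)\le\beta^2\operatorname{tr}X$.

Write $X=\sum_jc^{(j)}c^{(j)T}$ with $c^{(j)}=\alpha_jc^o+d^{(j)}$ and $d^{(j)}_1=0$, so that $\sum_j\alpha_j^2=1$. With $\Delta^2=\sum_j\|d^{(j)}\|_2^2$, the last inequality gives $\gamma\Delta\le\beta(\|c^o\|_2+\Delta)$. Finally, $\hat c-c^o=\sum_j\alpha_jd^{(j)}$ has norm at most $\Delta$. □

For fixed regressors and switching, this error is $O(\epsilon)$. So is the error of the differentiation formula $-\nabla_xp_{\hat c}/\partial_yp_{\hat c}$ of [3], at any sample where only one subsystem has output $y_t^o$.

## 4 Limits of Convex Relaxations

### 4.1 The test in degree $s$ is NP-hard

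Any test equivalent to that of [1] inherits the following hardness. This is why Theorem 1(b) raises the degree.

**Theorem 2.** *For $s=2$, $\epsilon=1$ and arbitrary rational data, it is NP-hard to decide whether some admissible $\eta$ makes $V_2(\eta)$ column rank deficient. The same holds for the solvability of $(\mathrm R_2)$.*

*Proof:* We reduce from Partition, as Lauer [2] does for the consistency problem, although the construction is different. Given positive integers $w_1,\dots,w_r$ with $r\ge2$, the question is whether $\sum_i\omega_iw_i=0$ for some signs $\omega_i=\pm1$.

Let $e_0,\dots,e_r$ be the standard basis of $\mathbb R^{r+1}$, and put $w=\sum_{i\ge1}w_ie_i$. Use the samples below, where $1\le i<j\le r$. For a monic form $p=y^2-\ell(x)y+Q(x)$, the last column is equivalent to $p(x,\cdot)$ having a root within distance $1$ of each listed output.

| Regressor $x$ | Outputs | Equivalent condition at $x$ |
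|---|---|---|
| $e_0$ | $-\frac34,\ \frac54,\ 2,\ 4$ | $\ell=\frac{13}4,\ Q=\frac34$ |
| $e_0\pm\frac12e_i$ | $-1,\ 1,\ \frac{13}4$ | $\lvert\ell-\frac{13}4\rvert\le1,\ Q=0$ |
| $e_i$, and $\frac12(e_i+e_j)$ for $(i,j)\ne(1,2)$ | $-2,\ 0,\ 2$ | $\lvert\ell\rvert\le2,\ Q=-1-\lvert\ell\rvert$ |
| $w$ | $-3,\ -1,\ 1,\ 3$ | $\ell=0,\ Q=-4$ |

Indeed, in each row the two outer intervals are disjoint and take one root each. The inner intervals then force the roots $\frac14$ and $3$ in the first row, a root $0$ in the second, a root $-1$ or $1$ in the third, and the roots $\pm2$ in the fourth.

Leave aside the regressors $e_0-\frac12e_i$. Arbitrary values at the remaining regressors determine a unique quadratic form. Its diagonal is read from the $e_i$ and $e_0$, and its other entries from $e_0+\frac12e_i$ and $\frac12(e_i+e_j)$. The entry $(1,2)$ is read last from $w$, since $w_1w_2\neq0$.

A null vector with zero coefficient of $y^2$ is affine in $y$. It has two distinct roots at every listed regressor, so it vanishes identically in $y$ there, and is therefore zero. Hence the two questions in the theorem coincide on these instances.

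Suppose a monic solution exists. The identity

$$Q(e_0+\tfrac12e_i)+Q(e_0-\tfrac12e_i)=2Q(e_0)+\tfrac12Q(e_i) \tag{8}$$

gives $Q(e_i)=-3$, so $\ell(e_i)=\pm2$. Then $\ell(w)=0$ provides the signs.

Conversely, given the signs, put $\ell(e_0)=\frac{13}4$ and $\ell(e_i)=2\omega_i$. All conditions on $\ell$ hold. Choose $Q$ to take the tabulated values at the regressors other than $e_0-\frac12e_i$. By (8), it takes the required values at those as well. □

### 4.2 Higher moments do not shorten the list

Let $v_d(\theta)$ list all monomials of degree at most $d$ in $\theta=(\theta_1,\dots,\theta_s)$. Consider the relaxation

$$
\text{find } z\ \text{ such that }\ z\in\operatorname{conv}\{v_d(\theta):\ \min_i|y_t-\theta_i^Tx_t|\le\epsilon\}\quad\text{for all }t. \tag{9}
$$

It is the strongest convex relaxation that constrains the parameter moments of order at most $d$ one sample at a time. For $d\ge2s$, feasibility of (9) implies feasibility of (5), since $c^oc^{oT}$ is a polynomial of degree at most $2s$ in $\theta$.

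**Theorem 3.** *For all $s$ and $d$, there are $2s-1$ samples, with $n=1$ and $x_t=1$, for which (9) is feasible and the intervals $[y_t-\epsilon,y_t+\epsilon]$ are pairwise disjoint. No list of $2s-2$ predictions explains these data within $\epsilon$, and $(\mathrm R_k)$ has no solution for $k\le2s-2$.*

*Proof:* The case $s=1$ is trivial. Let $s\ge2$, and scale so that $\epsilon=1$. Consider the open intervals

$$A_0=(-1,1),\qquad A_i^-=(6i-2,6i),\qquad A_i^+=(6i,6i+2),\qquad 1\le i<s .$$

Write $\theta_i=6i+u_i$ for $i<s$, and $\theta_s=v$. Define the open sets

$$S_0=\{v\in A_0\},\qquad S_i^\pm=\{0<\pm u_i<2\}\cup\{v\in A_i^\pm\}.$$

Index these $2s-1$ sets by $j$, and let $C_j$ be the convex cone generated by $v_d(S_j)$. Each $C_j$ has nonempty interior, because no nonzero polynomial vanishes on an open set.

We claim that these interiors have a common point. If not, separate their product from the diagonal subspace. This gives polynomials $F_j$, not all zero, with

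$$\sum_jF_j=0,\qquad F_j\ge0\text{ on }S_j .$$

We rule this out by an argument modeled on that of Minsky and Papert for intersections of two halfspaces [17]. Let $k$ be the least degree in $u$ of a monomial occurring in any $F_j$, and put

$$f_j(u,v)=\lim_{\tau\downarrow0}\tau^{-k}F_j(\tau u,v).$$

The $f_j$ are homogeneous of degree $k$ in $u$, sum to zero, and are not all zero. Each $f_j$ is nonnegative for all $u$ when $v$ lies in its own interval. In addition, $f_i^\pm\ge0$ whenever $\pm u_i>0$.

If $k$ is odd, each $f_j$ is odd in $u$. It therefore vanishes when $v$ lies in its interval, hence identically. If $k$ is even, then $f_i^\pm\ge0$ everywhere, by evenness and continuity. For $v\in A_0$, all the $f_j$ are then nonnegative with sum zero, so again they vanish identically. Both cases are contradictions, which proves the claim.

Take a common interior point $z$, scaled so that its entry for the constant monomial is one. For each $j$, it is a convex combination of finitely many points of $v_d(S_j)$. Since the intervals are open, these finitely many memberships persist when each $A_i^\pm$ is shifted by $\pm\delta$, for small $\delta>0$. The closures of $A_0$ and of the shifted intervals are pairwise disjoint. Take their midpoints as the outputs $y_t$. □

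Thus, at the exact noise bound, program (5) already attains the shortest list that any relaxation (9) can guarantee. The theorem does not cover relaxations that impose joint constraints on several samples.

### 4.3 The constant 2

**Proposition 3.** *For every $\kappa<2$ and all large $s$, there are data with $x_t=1$ for which (5) is feasible, but no $s$ predictions have error at most $\kappa\epsilon$.*

*Proof:* Fix $\tau>0$ with $2\kappa\epsilon<\tau<4\epsilon$, and let $h(y)=\prod_{j=1}^s(y-j\tau-i\tau\sqrt s)$. On the interval $A=[s^{3/4}\tau,(s-s^{3/4})\tau]$, comparing the sum for $\Phi'$ with its integral gives

$$\tau\Phi'\ge2\arctan(s^{1/4})-2/\sqrt s .$$

For large $s$, it follows that $\Phi'\ge\pi/(4\epsilon)$ on $A$.

Let $X=\operatorname{Re}(cc^*)$, where $c$ is the coefficient vector of $h$. For every real $\alpha$, this matrix is the sum of the outer products of the coefficient vectors of $\operatorname{Re}(e^{i\alpha}h)$ and $\operatorname{Im}(e^{i\alpha}h)$. On any subinterval of $A$ of length $2\epsilon$, the phase increases by at least $\pi/2$, so both polynomials have a root there. Hence $X$ is feasible for $s+1$ outputs in $A$ with spacing $(|A|-2\epsilon)/s$. For large $s$ this spacing exceeds $2\kappa\epsilon$, so no prediction serves two outputs. □

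## 5 Illustrative Example

Take $s=2$, $\epsilon=1$, $x_t=1$, and the outputs $-2.2$, $0$, $2.2$. The three noise intervals are disjoint, so the rank test of [1] has no solution.

Let $X$ be the sum of the outer products of the coefficient vectors of $p_1=y^2-2x^2$ and $p_2=xy$. At $x=1$, the endpoints $a,b$ of each interval satisfy

$$p_1(a)p_1(b)+p_2(a)p_2(b)\le0 .$$

The value is $0$ for $[-1,1]$, and $-0.7744$ for the other two. Rotate the pair $(p_1,p_2)$ so that one member vanishes at $a$. This leaves $X$ unchanged, and the inequality shows that the other member has a root in $[a,b]$. So $X$ is feasible.

Here $h=y^2-iy-2$, and $\Lambda_X(1)=\{-\sqrt2,0,\sqrt2\}$. These $2s-1=3$ predictions explain the data within $\epsilon$, and two predictions cannot.

## 6 Conclusions

The rank minimization in Theorem 2 of [1] is NP-hard for arbitrary regressors, but one semidefinite program can take its place without enlarging the noise bound. The program either invalidates the a priori information, or returns a null vector in degree $s(2s-1)^2$ together with $2s-1$ predictions that fit all the data. The length of this list is optimal for sample-wise moment relaxations of every order. We have not determined the optimal degree of the null vector for such relaxations, which lies between $2s-1$ and $s(2s-1)^2$.
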